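# Pinsker Twice: A Short Proof of Rate Optimality for Nonstationary PolarSim

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized PolarSim, the channel simulator behind SoftBinary Coding (Ozyilkan et al., 2026), uses a randomly permuted polar transform to simulate $N=2^n$ binary-output channels that are independent but need not be identically distributed. We give a short, self-contained proof that it is exact and first-order rate optimal. One tool, Pinsker's inequality, shows both that the subchannels polarize and that polarized subchannels are simulated efficiently. Assuming exact probabilities, as the original theorem does, we bound the redundancy per channel after $m\le n$ levels by $3m^{-1/16}+2/N$, whatever the channels. In particular, the full-depth transform used in practice is asymptotically optimal.

## 1 Introduction

Channel simulation lets a compressor replace quantization by sampling, and polar codes make it affordable at long block lengths. PolarSim (Sriramu et al., 2024) handles i.i.d. channels with uniform binary outputs. Ozyilkan et al. (2026, Theorem 3.1) extend it to arbitrary independent binary-output channels and prove that its rate approaches the mutual information. Their proof is the only one we know at this generality. Three features make it involved:

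i) Polarization is reached through the Bhattacharyya parameter. This takes a contraction inequality, a concave Lyapunov function, Karamata's inequality and a count of random pairings.

ii) The argument shows only that some recursion depth works, and that depth may depend on the threshold and on the side information.

iii) The rate is bounded using a variance–entropy lemma, two three-way partitions of the indices, and estimates for the sizes of the parts and their intersections.

In this work, we prove the same theorem, for the same scheme, without these steps. i) Pinsker's inequality bounds the entropy gained by an XOR in two lines. ii) A telescoping sum then gives polarization at every large depth. iii) A second use of Pinsker's inequality bounds the loss on each subchannel, and the losses are simply averaged. No polarization theorem is assumed.

The argument draws on several earlier ideas. Telescoping the second moment of the entropies is due to Alsan and Telatar (2016), who also first proved nonstationary polarization, for the unpermuted transform. They obtain the entropy gain from Mrs. Gerber's lemma, as do Guruswami and Xia (2015). Second moments of posterior quantities appear in Dumer's (2017) treatment of polarization. Rowan et al. (2026) simplify the simulator in the stationary case, where the standard polar transform suffices, and adapt the rate proof of Ozyilkan et al. Rowan and Khisti (2026) use Pinsker's inequality to bound the error of a uniform guess for i.i.d. channels. They take polarization as given and then partition the indices. Our treatment of the random permutations is a two-step case of the path comparison method (Diaconis and Stroock, 1991).

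## 2 Background

### 2.1 Channel simulation

Let $(V_j,Z_j)$, $j\in[N]=\{1,\dots,N\}$, be independent pairs, with $Z_j\in\{0,1\}$ and $V_j$ in an arbitrary alphabet. Superscripts on sequences denote length. An encoder sees $V^N$ and sends a prefix-free string $b$ of length $\ell(b)$. It shares with the decoder some randomness independent of $V^N$. The simulation is *exact* if $V^N$ and the decoder's output have the joint law of $(V^N,Z^N)$.

### 2.2 Standard inequalities

Logarithms are in base 2, $h_{\mathrm b}$ is the binary entropy function, and
$$g(x)=x(1-x).$$
We use three standard facts. First (Topsøe, 2001, Theorem 1.2),
$$4p(1-p)\le h_{\mathrm b}(p)\le 2\sqrt{p(1-p)}. \tag{1}$$

Second, Pinsker's inequality implies $D_{\mathrm{KL}}(\mathrm{Bern}(q)\,\|\,\mathrm{Bern}(p))\ge 2(q-p)^2$ (Cover and Thomas, 2006, Lemma 11.6.1). Let $Y$ be a bit, and put $P=\Pr(Y=0\mid G)$ and $Q=\Pr(Y=0\mid G,G')$. Taking expectations gives
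$$\mathbb E(2Q-2P)^2\le 2\,\big[H(Y\mid G)-H(Y\mid G,G')\big]. \tag{2}$$
Note that $2Q-2P$ is the change in the conditional mean of $(-1)^Y$ when $G'$ is revealed.

Third, arithmetic coding with a model $\mu$ is prefix-free and spends at most $\log(1/\mu(x))+2$ bits on $x$. Every prefix-free code has expected length at least the entropy (Cover and Thomas, 2006, Chapter 5).

## 3 Simulating independent binary-output channels

This section recalls the scheme of Ozyilkan et al. (2026) and states the result. Theorems 3.1 and B.1 are numbered to match theirs, and our depth $m$ is their $n^*$.

### 3.1 Source polarization

Let $N=2^n$ and $1\le m\le n$. At level $k$, the transform holds $2^k$ blocks, labelled by the words $w\in\{0,1\}^k$ in lexicographic order. Level 0 is the single block $Z^N$. To reach the next level, each block $w$ is permuted, giving $(y_1,y_2,\dots)$, and replaced by
$$\text{block } w0=(y_1\oplus y_2,\ y_3\oplus y_4,\ \dots),\qquad \text{block } w1=(y_2,\ y_4,\ \dots).$$
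The permutations are uniform, independent of each other, and independent of $(V^N,Z^N)$. We write $\Pi$ for their collection and $U^N$ for the concatenated blocks at level $m$. For fixed $\Pi$, the map $Z^N\mapsto U^N$ is a bijection.

Theorem B.1 shows that most conditional entropies of the $U_i$ are near 0 or 1. These entropies are averages over $\Pi$, as they must be, since one probability table serves all values of $\Pi$. Polarization for each fixed $\Pi$ is a different property. For example, let $m=1$, with half of the $Z_j$ constant and half uniform. Every entropy is then 0 or 1 for fixed $\Pi$, but the averages are near $3/4$ and $1/4$. We therefore work with the averages from the start.

### 3.2 The simulation algorithm

The parties share $\Pi$ and independent uniform variables $S_1,\dots,S_N$ on $(0,1)$. With probabilities computed under the law of Sec. 3.1, put
$$P_i=\Pr(U_i=0\mid U^{i-1},\Pi),\qquad Q_i=\Pr(U_i=0\mid U^{i-1},V^N,\Pi).$$

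**Encoder.** For $i=1,\dots,N$, set $U_i=\mathbf 1\{S_i>Q_i\}$ and $\Delta_i=U_i\oplus\mathbf 1\{S_i>P_i\}$. Arithmetic-code $\Delta^N$ into $b$, using the model $\prod_i\mathrm{Bern}(\overline P_i)$ given by a fixed table $\overline P^N$.

**Decoder.** Recover $\Delta^N$. For $i=1,\dots,N$, set $U_i=\Delta_i\oplus\mathbf 1\{S_i>P_i\}$. Output the inverse transform of $U^N$.

**Theorem 3.1.** *Let $N=2^n$ and $1\le m\le n$, and let $(V_j,Z_j)$, $j\in[N]$, be independent pairs with $Z_j$ binary.*

1. *The scheme simulates the channels exactly.*
2. *With the deterministic table $\overline P_i=\Pr(\Delta_i=1)$,*
$$0\le\frac{\mathbb E[\ell(b)]-\sum_{j=1}^N I(V_j;Z_j)}{N}\le 3m^{-1/16}+\frac2N.$$

*In particular, the redundancy tends to zero whenever $m\to\infty$, for instance when $m=n$ and $N\to\infty$.*

Appendix A identifies the subchannels, Appendix B shows that they polarize, and Appendix C proves the theorem.

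## 4 Discussion

The proof rests on the fact that information which moves a posterior must lower the entropy. When the information is one input of an XOR, this forces polarization. When it is the source $V^N$, this bounds how often the decoder guesses wrongly.

The bound is uniform over channels, but it converges far too slowly to say anything at practical block lengths. Polynomial speed is known for nonstationary channel coding with a modified transform that sorts the subchannels and skips some steps (Mahdavifar, 2020). We prove no such speed here.

Ozyilkan et al. report that their scheme performs well without the permutations. Appendix D, which is not needed for Theorem 3.1, shows that the same bound holds for any fixed permutations.

## A Subchannels of the randomized polar encoder

Let $(T_j,Z_j)$, $j\in[N]$, be independent pairs with $Z_j$ binary, independent of $\Pi$. We will take the side information $T_j$ to be either $V_j$ or a constant.

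We write out the recursion of Arıkan (2010), recording which inputs enter each bit. A *list* is an ordered tuple of distinct indices from $[N]$, and $AB$ is the concatenation of disjoint lists $A$ and $B$. For a word $w\in\{0,1\}^k$ and a list $A$ of length $2^k$, define a pair $(T^w_A,Z^w_A)$ as follows. For $k=0$ and $A=(j)$, it is $(T_j,Z_j)$. For disjoint lists $A,B$ of length $2^k$,
$$
\begin{aligned}
Z^{w0}_{AB}&=Z^w_A\oplus Z^w_B, & T^{w0}_{AB}&=(T^w_A,T^w_B),\\
Z^{w1}_{AB}&=Z^w_B, & T^{w1}_{AB}&=(T^w_A,T^w_B,Z^{w0}_{AB}).
\end{aligned}\tag{3}
$$
Each pair depends only on the inputs in its list, so disjoint lists give independent pairs. Put
$$H^w_A=H(Z^w_A\mid T^w_A),\qquad h_w=\text{the average of } H^w_A \text{ over all lists } A \text{ of length } 2^k.$$

**Lemma A.1.** *If position $i$ lies in block $w\in\{0,1\}^m$, then $H(U_i\mid U^{i-1},T^N,\Pi)=h_w$.*

*Proof.* Fix $\Pi$. We claim that, at every level:

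- block $w$ equals $(Z^w_{A_1},\dots,Z^w_{A_K})$ for lists $A_1,\dots,A_K$ that partition $[N]$;
- $(T^w_{A_1},\dots,T^w_{A_K})$ carries the same information as $T^N$ together with the blocks before $w$.

Both statements hold at level 0, and (3) preserves them. Indeed, one step joins the lists in pairs. The blocks before $w0$ are a bijective image of those before $w$, and the blocks before $w1$ are these together with block $w0$.

Say $U_i=Z^w_{A_r}$. The pairs of the other lists are independent of $(T^w_{A_r},Z^w_{A_r})$, so the entropy of $U_i$ given $(U^{i-1},T^N)$ is $H^w_{A_r}$.

Now let $\Pi$ be random. The list $A_r$ is the image, under the first permutation, of a list of positions determined by the later permutations. It is therefore uniform, and averaging gives $h_w$. ∎

## B Nonstationary polarization

**Theorem B.1.** *For $N=2^n$, $1\le m\le n$ and independent pairs $(T_j,Z_j)$ as in Appendix A,*
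$$\frac1N\sum_{i=1}^N g\big(H(U_i\mid U^{i-1},T^N,\Pi)\big)\le 2m^{-1/4}.$$
*Hence, for $0<\delta<1/2$, the fraction of these entropies in $(\delta,1-\delta)$ is at most $2m^{-1/4}/g(\delta)$.*

### B.1 Proof of Theorem B.1

**Lemma B.2.** *Let $w\in\{0,1\}^k$ with $k<n$. Then $h_{w0}+h_{w1}=2h_w$. If $k\le n-2$, then also*
$$h_{w0}-h_w\ge\tfrac14\,g(h_w)^2.$$

*Proof.* Drop the superscript $w$, and put $M_A=\mathbb E[(-1)^{Z_A}\mid T_A]$ and $c_A=\mathbb E[M_A^2]$. For disjoint $A$ and $B$, the chain rule gives
$$H^{w0}_{AB}+H^{w1}_{AB}=H_A+H_B. \tag{4}$$
Averaging over $(A,B)$ proves the first claim.

Given $(T_A,T_B)$, the sign $(-1)^{Z_A\oplus Z_B}$ has mean $M_AM_B$. Revealing $Z_B$ changes the mean to $M_A(-1)^{Z_B}$ and lowers the entropy from $H^{w0}_{AB}$ to $H_A$. By (2) and independence,
$$2\,(H^{w0}_{AB}-H_A)\ge\mathbb E\big[M_A^2\,((-1)^{Z_B}-M_B)^2\big]=c_A(1-c_B). \tag{5}$$

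To average (5), draw two independent uniform lists $A,A'$ of length $2^k$. Then draw $B$ uniformly among the lists of that length disjoint from both, which exist because $3\cdot2^k\le N$. By symmetry under relabelling $[N]$, each of $(A,B)$ and $(B,A')$ is a uniform pair of disjoint lists. For $x,y,z\in[0,1]$,
$$x(1-z)=x(1-y)(1-z)+xy(1-z)\le x(1-y)+y(1-z).$$
With $c=\mathbb E[c_A]$, this and (5) give
$$c(1-c)=\mathbb E[c_A(1-c_{A'})]\le2\,\mathbb E[c_A(1-c_B)]\le4\,(h_{w0}-h_w).$$

Finally, a bit with law $\mathrm{Bern}(p)$ and sign mean $M$ has $4p(1-p)=1-M^2$. So (1) and Jensen's inequality give $1-c\le h_w\le\sqrt{1-c}$, and hence
$$c(1-c)\ge(1-h_w)\,h_w^2\ge g(h_w)^2. \tag{6}$$
∎

Let $F_k=2^{-k}\sum_{w\in\{0,1\}^k}g(h_w)$. By Lemma A.1, the quantity to be bounded is $F_m$. Since $\frac12[g(h+d)+g(h-d)]=g(h)-d^2$, the first claim of Lemma B.2 gives
$$F_k-F_{k+1}=2^{-k}\sum_{w\in\{0,1\}^k}(h_{w0}-h_w)^2. \tag{7}$$
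Thus $F_k$ is nonincreasing. For $k\le m-2$, the second claim and Jensen's inequality show that (7) is at least $F_k^4/16\ge F_m^4/16$. Summing over these $k$ gives
$$(m-1)F_m^4\le16F_0\le4.$$
As $F_m\le1$, we get $mF_m^4\le5$, so $F_m\le2m^{-1/4}$. The last assertion of the theorem is Markov's inequality. ∎

## C Proof of Theorem 3.1

**Exactness.** The encoder draws each $U_i$ from its conditional law given $(U^{i-1},V^N,\Pi)$, so $(V^N,\Pi,U^N)$ has the law of Sec. 3.1. A decoder that knows $U^{i-1}$ can compute $P_i$, and hence $U_i$. It thus recovers $U^N$, and the inverse transform has the required joint law with $V^N$.

**Lower bound.** The output is a function of $(b,S^N,\Pi)$, and $(S^N,\Pi)$ is independent of $V^N$. Therefore
$$\mathbb E[\ell(b)]\ge H(b)\ge I(V^N;b\mid S^N,\Pi)\ge I(V^N;Z^N)=\sum_jI(V_j;Z_j).$$

**Upper bound.** Put
$$\alpha_i=H(U_i\mid U^{i-1},\Pi),\qquad\beta_i=H(U_i\mid U^{i-1},V^N,\Pi),\qquad I_i=\alpha_i-\beta_i\in[0,1].$$
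The chain rule and bijectivity give $\sum_iI_i=\sum_jI(V_j;Z_j)$. With the stated table, arithmetic coding gives $\mathbb E[\ell(b)]\le\sum_iH(\Delta_i)+2$, whether or not the $\Delta_i$ are independent. It remains to bound the average of $H(\Delta_i)-I_i$.

We have $\Delta_i=1$ exactly when $S_i$ falls between $P_i$ and $Q_i$. Since $S_i$ is independent of $(P_i,Q_i)$, it follows that $\overline P_i=\mathbb E|Q_i-P_i|$. By (1), Jensen's inequality and (2),
$$H(\Delta_i)^4\le16\,\overline P_i^{\,2}\le16\,\mathbb E(Q_i-P_i)^2\le8I_i.$$
Because $H(\Delta_i)\le1$,
$$H(\Delta_i)-I_i\le H(\Delta_i)(1-I_i)\le(8I_i)^{1/4}(1-I_i)\le\big(8g(I_i)\big)^{1/4}.$$
Moreover, $g(I_i)=I_i(1-\alpha_i)+I_i\beta_i\le g(\alpha_i)+g(\beta_i)$, since $I_i\le\alpha_i$ and $I_i\le1-\beta_i$. Concavity of the fourth root now gives
$$\frac1N\sum_i\big(H(\Delta_i)-I_i\big)\le\Big(\frac8N\sum_i\big[g(\alpha_i)+g(\beta_i)\big]\Big)^{1/4}. \tag{8}$$
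Apply Theorem B.1 once with $T_j$ constant and once with $T_j=V_j$. The right side of (8) is then at most $(32m^{-1/4})^{1/4}\le3m^{-1/16}$. ∎

**Remark.** Ozyilkan et al. choose the depth so that the $\alpha_i$ and $\beta_i$ polarize. Every such choice is covered, even one that stays bounded. Indeed, the average of $g$ is at most $\delta$ plus the fraction of entropies in $(\delta,1-\delta)$, so polarization makes the right side of (8) tend to zero.

## D Fixed permutations

**Proposition D.1.** *Theorems B.1 and 3.1 also hold when $\Pi$ is any fixed collection of permutations, with the table computed for that collection.*

Identity permutations with $m=n$ give Arıkan's transform, for which qualitative polarization is due to Alsan and Telatar (2016).

*Proof.* Appendix C uses only bijectivity and Theorem B.1, so it suffices to prove the latter. By the proof of Lemma A.1, the entropies at level $k$ are the $N$ numbers $H^w_A$ with $A$ a list occurring in block $w$. Let $G_k$ be the average of $g$ over these numbers. Redefine $h_w$ as the average of $H^w_A$ over the lists in block $w$, and $F_k$ accordingly. By (4), identity (7) still holds.

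Suppose $A$ and $B$ are paired in block $w$. Add (5) to its version with $A$ and $B$ exchanged, noting that $H^{w0}_{BA}=H^{w0}_{AB}$:
$$2\,(2H^{w0}_{AB}-H_A-H_B)\ge g(c_A)+g(c_B)+(c_A-c_B)^2\ge g(H_A)^2+g(H_B)^2.$$
The last step is the argument for (6), applied to a single list. Averaging over pairs and blocks shows that $h_{w0}-h_w$ has mean at least $G_k^2/2$. By (7), $F_k-F_{k+1}\ge G_k^4/4$ for every $k<m$.

By (4) and (5), each step preserves the sum of a pair of entropies and does not decrease their maximum. Since $g$ is concave, $G_k$ is nonincreasing. Summing over $k<m$ gives $mG_m^4\le4F_0\le1$, so $G_m\le m^{-1/4}$. ∎
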